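# The CRB–Rate Region of Large MIMO ISAC: The Exact Boundary for Target Response Estimation over Equal-Gain Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communication (ISAC), a waveform must be random to carry data, and this randomness raises the Cramér–Rao bound (CRB). The resulting CRB–rate region is known at its two corner points, and to order $1/T$ in the coherence length $T$ for a fixed number of antennas. We study target response estimation when the number of antennas grows in proportion to $T$, so that the deterministic-random tradeoff is of leading order. For communication channels whose nonzero singular values are equal, we determine the entire limiting region at every SNR. Its boundary is the value of a strictly concave program over the spectrum of the sample covariance matrix. The concavity follows from a new inequality for free entropy. For full-rank channels of this kind, we solve the program in elementary parametric form on an arc of the boundary. This arc is nonempty above an explicit SNR and exhausts the boundary as the SNR grows. For unequal singular values, we obtain two-sided bounds at every SNR and, in the full-rank case, the exact high-SNR boundary.

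**Index Terms.** Integrated sensing and communication, CRB–rate region, deterministic-random tradeoff, free entropy, free deconvolution.

## I. Introduction

### A. Background and Related Works

An ISAC transmitter uses one block $\mathbf X\in\mathbb C^{M\times T}$ both to carry data and to probe a target. Xiong, Liu, Cui, Yuan, Han and Caire [1] described the conflict between these tasks by the CRB–rate region. Its communication-optimal corner $P_{\rm CS}$ is attained by Gaussian signalling. When the sensing-optimal covariance is unique, its other corner $P_{\rm SC}$ is attained by semi-unitary signalling. They distinguished a subspace tradeoff (ST) from a deterministic-random tradeoff (DRT), and left the boundary between the corners open.

Wang et al. [2] derived optimality conditions for the input law, which exclude continuous inputs of full support away from $P_{\rm CS}$. Yılmaz et al. [3] found the exact tradeoff for a parameter that stays fixed over the whole codeword, where Gaussian inputs suffice. The closest work is that of Khan [4]. For fixed $M$, a general channel and a regular convex sensing cost, it determines the boundary up to $o(1/T)$, and so identifies the DRT as a $1/T$ correction.

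For large arrays the DRT does not vanish. If $M/T\to c$ and the channel has full rank, Gaussian signalling multiplies the CRB of the target response by $1/(1-c)$. Semi-unitary signalling instead gives up a fraction $c/2$ of the communication degrees of freedom. This regime appears in [1], where the Marchenko–Pastur law is used to evaluate $P_{\rm CS}$. To our knowledge, the boundary between the corners has not been determined there.

There are two obstacles. First, the received spectrum depends nonlinearly on the transmitted one. Second, maximizing the output entropy gives only an upper bound, because the maximizer need not be the output of any input; see [5] for the scalar case.

### B. Contribution of This Paper

We call a channel *equal-gain* if its nonzero singular values coincide. Our results for target response estimation in the large-system limit are as follows.

- On an equal-gain channel, the rate is a strictly concave functional of the transmitted spectrum (Theorem 1).
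- For such channels, of any rank proportional to $M$, we determine the whole CRB–rate region at every SNR, together with an input that attains it (Theorem 2).
- At full rank, we give the boundary and the optimal spectrum in closed parametric form on an open set of CRB and SNR values (Theorem 3). On this set the maximum-entropy output is exactly realizable at finite SNR.
- For unequal gains we give two-sided bounds, which meet at high SNR for full-rank channels (Theorem 4).

We do not determine the region for unequal gains at finite SNR.

Several tools come from earlier work. Free entropy is due to Voiculescu [6], and its rectangular form to Benaych-Georges [7]. Its link with mutual information is known from matrix denoising [8], and Proposition 1 is a version of that link. The conformal map used below is the rectangular counterpart of Biane's subordination function [9]. It was used for estimation in [10]. That regular laws can be freely deconvolved goes back to Bercovici and Voiculescu [11].

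Section II gives the model and Section III the results. Sections IV and V discuss them, and the proofs are in the Appendices.

*Notations.* Logarithms are natural, $h(\cdot)$ is differential entropy, and $\mathbb C^+$ is the open upper half-plane. The set $\mathcal P$ consists of the probability measures on $[0,\infty)$ with finite mean, and $g_\mu(z)=\int(x-z)^{-1}d\mu(x)$. The metric $d$ on $\mathcal P$ is the quadratic Wasserstein distance between the laws of $\sqrt x$. The *spectrum* of an $r\times T$ matrix $\mathbf A$ is the empirical eigenvalue distribution of $\mathbf A\mathbf A^{\rm H}/T$.

## II. System Model and Performance Metrics

### A. System Model

As in [1], let
$$\mathbf Y_{\rm c}=\mathbf H_{\rm c}\mathbf X+\mathbf Z_{\rm c},\qquad \mathbf Y_{\rm s}=\mathbf H_{\rm s}\mathbf X+\mathbf Z_{\rm s},$$
where $M\le T$ and $\mathbf Z_{\rm c}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The sample covariance $\mathbf R=\mathbf X\mathbf X^{\rm H}/T$ satisfies $\mathbb E\operatorname{tr}\mathbf R\le M$. The matrix $\mathbf H_{\rm c}$ has rank $r$ and is known at both ends.

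Except in Theorem 4, the nonzero eigenvalues of $\mathbf H_{\rm c}^{\rm H}\mathbf H_{\rm c}$ all equal the SNR $\sigma^{-2}$. After unitary changes of basis, the receiver observes
$$\mathbf Y=\mathbf X_1+\sigma\mathbf Z,$$
where $\mathbf X_1$ consists of the first $r$ rows of $\mathbf X$ and $\mathbf Z$ is standard complex Gaussian.

The *large-system limit* is $T\to\infty$ with $r/M=\alpha\in(0,1]$ fixed and $r/T\to c\in(0,1)$.

### B. Performance Metrics

The sensing receiver knows $\mathbf X$ and estimates $\mathbf H_{\rm s}$, whose entries are i.i.d. Gaussian. Up to a constant factor, the CRB of [1, Sec. V-B] is
$$\epsilon(\mathbf X)=\frac1M\,\mathbb E\operatorname{tr}f(\mathbf R),\qquad f(x)=\frac1{x+a}.\tag{1}$$
The constant $a\ge0$ measures the prior information and is held fixed. The case $a=0$ is the classical CRB. The least feasible value of (1) is $\epsilon_{\min}=f(1)$.

The boundary of the CRB–rate region, per stream and per channel use, is
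$$R_{M,T}(\epsilon)=\sup\Big\{\frac{I(\mathbf X;\mathbf Y_{\rm c})}{rT}:\ \mathbb E\operatorname{tr}\mathbf R\le M,\ \epsilon(\mathbf X)\le\epsilon\Big\}.$$

### C. Transmitted and Received Spectra

We use the theorem of Dozier and Silverstein [12]. If deterministic matrices $\mathbf X_1$ have spectra converging weakly to $\mu$, then the spectrum of $\mathbf Y$ converges weakly, almost surely, to a law $\mu^\sigma$. For $z\in\mathbb C^+$, its transform $m=g_{\mu^\sigma}(z)$ is the unique solution of
$$m=b\,g_\mu(w),\qquad b=1+c\sigma^2m,\qquad w=zb^2-\sigma^2(1-c)b\tag{2}$$
with $\operatorname{Im}m>0$ and $\operatorname{Im}(zm)\ge0$.

Truncation and the Hoffman–Wielandt inequality give three further facts on $\mathcal P$:

- The mean of $\mu^\sigma$ exceeds that of $\mu$ by $\sigma^2$.
- $d(\mu_0^\sigma,\mu_1^\sigma)\le d(\mu_0,\mu_1)$.
- If the input spectra converge in $d$, the output spectra converge in $d$ in mean square.

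Define
$$\chi(\nu)=c\iint\log|x-y|\,d\nu(x)\,d\nu(y)+(1-c)\int\log x\,d\nu(x),$$
$$\mathcal I(\mu)=\chi(\mu^\sigma)-\chi_0-\log\sigma^2,\qquad \chi_0=\frac c2\log c-\frac{(1-c)^2}{2c}\log(1-c)-\frac12.$$
We write ${\rm MP}$ for the Marchenko–Pastur law with ratio $c$ and mean one.

## III. Main Results

### A. The Rate Carried by a Spectrum

For $\mu\in\mathcal P$, let $x_i$ be the average of its quantile function over $((i-1)/r,\,i/r)$. For $p\ge0$, consider the input
$$\mathbf X=\sqrt T\,\operatorname{blkdiag}\big(\mathbf U\operatorname{diag}(\sqrt{x_1},\dots,\sqrt{x_r}),\ \sqrt p\,\mathbf I_{M-r}\big)\,\mathbf Q.\tag{3}$$
Here $\mathbf U$ is an $r\times r$ unitary matrix and $\mathbf Q$ is an $M\times T$ semi-unitary matrix. They are independent and uniformly distributed.

**Proposition 1.** *On an equal-gain channel, the input (3) satisfies $I(\mathbf X;\mathbf Y_{\rm c})/(rT)\to\mathcal I(\mu)$. Moreover,*
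$$|\mathcal I(\mu_0)-\mathcal I(\mu_1)|\le \frac{2d(\mu_0,\mu_1)}{\sigma}+\frac{d(\mu_0,\mu_1)^2}{\sigma^2}.$$

*Proof:* See Appendix A. ∎

In particular, $0\le\mathcal I(\mu)\le\log(1+\sigma^{-2}\int x\,d\mu)$. The upper bound is attained by ${\rm MP}$.

The next result does not follow from the concavity of mutual information in the input law. Mixing input laws selects one of two spectra for each block, whereas mixing spectra places both sets of eigenvalues in the same block.

**Theorem 1 (Strict concavity).** *For every $c\in(0,1)$ and $\sigma>0$ there are a disc $B\subset\mathbb C^+$ and a constant $C>0$ such that, for all $\mu_0,\mu_1\in\mathcal P$ and $\theta\in[0,1]$,*
$$\mathcal I\big((1-\theta)\mu_0+\theta\mu_1\big)\ge(1-\theta)\mathcal I(\mu_0)+\theta\,\mathcal I(\mu_1)+C\theta(1-\theta)\iint_B|g_{\mu_1}-g_{\mu_0}|^2\,dA.$$
*In particular, $\mathcal I$ is strictly concave.*

*Proof:* See Appendix B. ∎

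### B. The CRB–Rate Region

**Theorem 2 (Exact region).** *On an equal-gain channel, for every $\sigma>0$ and $\epsilon\ge\epsilon_{\min}$, the boundary $R_{M,T}(\epsilon)$ converges in the large-system limit to*
$$\begin{aligned}R(\epsilon)=\max_{\mu\in\mathcal P,\ p\ge0}\ &\mathcal I(\mu)\\ \text{s.t. }\ &\alpha\int x\,d\mu+(1-\alpha)p\le1,\\ &\alpha\int f\,d\mu+(1-\alpha)f(p)\le\epsilon.\end{aligned}\tag{4}$$
*The variable $p$ is omitted when $\alpha=1$. The maximizing $\mu$ is unique, and the input (3) attains $R(\epsilon)$ in the limit. The same holds for any continuous, convex, nonincreasing $f:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$.*

*Proof:* See Appendix C. ∎

### C. The Boundary in Closed Form

Let $\alpha=1$ and $f(x)=1/(x+a)$. Define $\tau\in(0,1)$ by $\tau+1/\tau=(1+c+a)/\sqrt c$. The limiting CRB of Gaussian signalling is
$$\epsilon_{\rm CS}=g_{\rm MP}(-a)=\frac{\tau}{\sqrt c\,(1-\sqrt c\,\tau)}.$$

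For $s\in(0,\sqrt c\,]$, $t\in(0,1)$ and $\gamma>0$, put
$$\beta=\frac{c-s^2}{1-s^2},\qquad k=\frac{t(3-t^2)}2-s.$$
Define the rational functions
$$z(\zeta)=\gamma\Big(s+\frac1s+\zeta+\frac1\zeta\Big),\qquad m(\zeta)=-\frac1{c\gamma}\Big[\frac{c-\beta}{\zeta+s}+\frac\beta{\zeta+t}-\frac{\beta t(1-t^2)}{2(\zeta+t)^2}\Big].\tag{5}$$
Appendix D shows that $m(\zeta)=g_\nu(z(\zeta))$ on $|\zeta|>1$ for a probability measure $\nu=\nu_{s,t,\gamma}$.

With $\psi_\epsilon=1-c\sigma^2\epsilon$, consider the three equations
$$\begin{aligned}\gamma\Big(s+\frac1s-t-\frac1t\Big)&=\sigma^2(1-c)\psi_\epsilon-a\psi_\epsilon^2,\\ \gamma\Big(\frac1s-\frac{\beta k}c\Big)&=1+\sigma^2,\\ \frac t{c\gamma}\Big[\frac{c-\beta}{1-st}+\frac{\beta(2+t^2)}{2(1-t^2)}\Big]&=\frac\epsilon{\psi_\epsilon}.\end{aligned}\tag{6}$$
Finally, set
$$\Psi=\log\frac\gamma s+\frac c2\log\frac{s^2}c+\frac{(1-c)^2}{2c}\log(1-\beta)+\frac12-\frac{(s+\beta k)^2}{2c}-\frac{\beta^2(1-t^2)^2(2-t^2)}{8c}.\tag{7}$$

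**Theorem 3 (Closed form).** *Consider a full-rank equal-gain channel and the CRB (1).*

*(a) Let $\sigma>0$ and $\epsilon\in(\epsilon_{\min},\epsilon_{\rm CS}]$. Suppose that $(s,t,\gamma)$ solves (6), and that $\nu_{s,t,\gamma}=\mu_*^\sigma$ for some $\mu_*$ with compact support in $(0,\infty)$. Then $\mu_*$ is the optimal spectrum, and*
$$R(\epsilon)=\Psi(s,t,\gamma)-\log\sigma^2.\tag{8}$$

*(b) There is a relatively open set $\mathcal G\subset(\epsilon_{\min},\epsilon_{\rm CS}]\times[0,\infty)$ of pairs $(\epsilon,\sigma^2)$ that contains*

- *every pair with $\sigma=0$, and*
- *every pair $(\epsilon_{\rm CS},\sigma^2)$ with $(1+\sigma^2)^2\tau<1$.*

*On $\mathcal G$, the system (6) has a unique solution, which depends continuously on $(\epsilon,\sigma^2)$. At the points of $\mathcal G$ with $\sigma>0$, the hypotheses of (a) hold. There $\mu_*$ has a density on one interval, and its transform is parametrized by (2) and (5).*

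*Proof:* See Appendix D. ∎

Thus (8) is exact on an arc ending at $P_{\rm CS}$ whenever the SNR exceeds $\sqrt\tau/(1-\sqrt\tau)$. By compactness, for each $\epsilon_0>\epsilon_{\min}$ it is exact on all of $[\epsilon_0,\epsilon_{\rm CS}]$ above a finite SNR.

### D. Channels with Unequal Gains

Let $L(\epsilon)=-\Psi$, evaluated at the solution of (6) with $\sigma=0$.

**Theorem 4.** *(a) Let $\mathbf H_{\rm c}^{\rm H}\mathbf H_{\rm c}$ have nonzero eigenvalues $\ell_1,\dots,\ell_r$. Let $R^\sigma_{M,T}$ be the boundary of the equal-gain channel of the same rank. For all $M\le T$, $\sigma>0$ and $\epsilon\ge\epsilon_{\min}$,*
$$-\frac1r\sum_i\log^+\frac1{\sigma^2\ell_i}\ \le\ R_{M,T}(\epsilon)-R^\sigma_{M,T}(\epsilon)\ \le\ \frac1r\sum_i\log^+(\sigma^2\ell_i).$$

*In (b) and (c), let $\alpha=1$, let the cost be (1), and let $\epsilon\in(\epsilon_{\min},\epsilon_{\rm CS}]$.*

*(b) Let the eigenvalues be ${\rm snr}\cdot\ell_i$. Suppose the empirical law of the $\log\ell_i$ converges, together with its first absolute moment, to the law of an integrable variable $\log\ell$. Then*
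$$\lim_{{\rm snr}\to\infty}\ \limsup_{T\to\infty}\ \big|R_{M,T}(\epsilon)-\log{\rm snr}-\mathbb E\log\ell+L(\epsilon)\big|=0.$$

*(c) On an equal-gain channel, $R(\epsilon)\ge\log(1+\sigma^{-2})-L(\epsilon)$ at every SNR.*

*Proof:* See Appendix E. ∎

## IV. Discussions

### A. The ST and the DRT

The program (4) contains both tradeoffs of [1]. The scalar $p$ is the power per direction sent outside the communication subspace, and it governs the ST. The shape of $\mu$ governs the DRT. It changes from a point mass at $P_{\rm SC}$ to a Marchenko–Pastur law at $P_{\rm CS}$.

Along the whole boundary, the eigenvalues of $\mathbf R$ can be taken deterministic. The rate gained over semi-unitary signalling comes from the randomness of its eigenvectors.

### B. Time Sharing

The refined inner bound of [1] time-shares between Gaussian and semi-unitary blocks. By Theorem 1, time sharing between two different spectra is strictly suboptimal in the limit. Using their mixture in every block has the same power and CRB, and a larger rate.

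### C. Why a Closed Form Exists

The CRB is the value of $g_\mu$ at $-a$. Near the optimum, (2) turns this constraint into a constraint on one value of the transform of the received spectrum. That value and its location depend on $\mu$ only through $\epsilon$, so the problem becomes a maximum-entropy problem with two linear constraints. This correspondence is local, and Theorem 1 makes the conclusion global.

## V. Case Study

Take the classical CRB, $a=0$, and a full-rank channel. Then $\epsilon_{\min}=1$, $\epsilon_{\rm CS}=1/(1-c)$ and $\tau=\sqrt c$. The SNR threshold in Theorem 3 is $1/(c^{-1/4}-1)$. This is $3.8$ dB for $c=1/4$ and $7.2$ dB for $c=1/2$.

At $\sigma=0$, the system (6) gives $t=s$, and $\nu$ is a free generalized inverse Gaussian law [13]. With $q=s^2\in(0,c]$, the entire high-SNR boundary of Theorem 4(b) is
$$\epsilon=\frac{c^2(2-q)^2-q^4}{4c^2(1-q)^2},$$
$$L=\frac c2\log\frac cq+\log\Big(1-\frac{q(c-q)}{2c}\Big)+\frac{(1-c)^2}{2c}\log\frac{1-q}{1-c}-\frac{(c-q)(2-c-q)}{4c}.$$

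For $c=1/2$ and $q=1/4$, this gives $\epsilon\approx1.354$ and $L\approx0.054$ nat. By Theorem 4(c), about 65% of the excess CRB of Gaussian signalling can be removed for less than $0.08$ bit per stream, on an equal-gain channel at any SNR. Reaching the same CRB by time sharing between the corners has a cost that grows without bound with the SNR.

As a check, put $q=cv$ and let $c\to0$. Then $\epsilon=1+cv+O(c^2)$ and $L=\frac c2(v-1-\log v)+O(c^2)$. This is the Gaussian divergence that appears in the fixed-$M$ expansion of [4].

## VI. Conclusions

For target response estimation over large equal-gain channels, the CRB–rate region is given at every SNR by a strictly concave program over one probability measure. At full rank, the program has an elementary solution on an arc that exhausts the boundary as the SNR grows. The explicit form of the optimal spectrum outside this arc remains open, as does the finite-SNR region for unequal gains.

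## Appendix A: Proof of Proposition 1

Let $\mathbf A$ be a bi-unitarily invariant $r\times T$ random matrix with a density. Let $\mathbf y$ list the eigenvalues of $\mathbf A\mathbf A^{\rm H}/T$ in random order. The singular value decomposition gives
$$h(\mathbf A)=h(\mathbf y)+\mathbb E\Big[\sum_{i\ne j}\log|y_i-y_j|+(T-r)\sum_i\log y_i\Big]+\log K,\tag{9}$$
where $K=(\pi T)^{rT}/\prod_{j=1}^r j!\,(T-j)!$. Stirling's formula gives $(rT)^{-1}\log K\to\log(\pi e)-\chi_0$. Also, $I(\mathbf X;\mathbf Y_{\rm c})=h(\mathbf Y)-rT\log(\pi e\sigma^2)$.

**Lemma 1.** *Suppose $\mathbb E\|\mathbf X_1\|_F^2/(rT)$ is bounded and the spectrum of $\mathbf X_1$ converges in law, for the weak topology, to a random measure $\mu$. Then $\limsup I(\mathbf X;\mathbf Y_{\rm c})/(rT)\le\mathbb E\,\mathcal I(\mu)$.*

*Proof:* Independent random rotations on both sides do not decrease $h(\mathbf Y)$, so (9) is an upper bound for it. The $y_i$ have bounded means, so $h(\mathbf y)\le O(r)$.

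Let $\chi_\eta$ be $\chi$ with $\log(\cdot)$ replaced by $\log(\cdot+\eta)$, and let $\nu_T$ be the spectrum of $\mathbf Y$. The middle term of (9), divided by $rT$, is at most $\mathbb E\chi_\eta(\nu_T)+o(1)$.

The law of $\nu_T$ given $\mathbf X_1$ depends only on the spectrum of $\mathbf X_1$. By Skorokhod's representation and [12], we may therefore assume that $\nu_T\to\mu^\sigma$ almost surely. For $\delta>0$, the functional $\chi_\eta(\nu)-\delta\int x\,d\nu$ is bounded above and weakly upper semicontinuous. Fatou's lemma, followed by $\delta\to0$, gives
$$\limsup\mathbb E\chi_\eta(\nu_T)\le\mathbb E\chi_\eta(\mu^\sigma).$$
Monotone convergence as $\eta\to0$ completes the proof. ∎

Lemma 1 gives the upper bound in Proposition 1. For the lower bound we use a Wasserstein continuity argument of the kind used in [14].

If $p_Y$ is the density of $\mathbf Y$, then $\log p_Y(y)+\|y\|_F^2/\sigma^2$ is convex, and $\nabla\log p_Y(\mathbf Y)=-(2/\sigma)\mathbb E[\mathbf Z\mid\mathbf Y]$. Hence every $\mathbf A$ coupled with $\mathbf Y$ satisfies
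$$h(\mathbf A)\le-\mathbb E\log p_Y(\mathbf A)\le h(\mathbf Y)+rT\Big(\frac{2W}\sigma+\frac{W^2}{\sigma^2}\Big),\qquad W^2=\frac{\mathbb E\|\mathbf A-\mathbf Y\|_F^2}{rT}.\tag{10}$$

Let $\nu'$ be the classical convolution of $\mu^\sigma$ with the uniform law on $[0,\delta]$. It has a bounded density. The logarithmic energy is concave and translation invariant, and $\log$ is increasing, so $\chi(\nu')\ge\chi(\mu^\sigma)$.

Let $\mathbf A$ be bi-unitarily invariant with the $y_i$ i.i.d. from $\nu'$. By (9),
$$h(\mathbf A)/(rT)\to\chi(\nu')-\chi_0+\log(\pi e).$$
For the input (3), $\mathbf Y$ is also bi-unitarily invariant. Coupling the two matrices through common singular vectors gives $W\to d(\nu',\mu^\sigma)\le\sqrt\delta$. Letting $\delta\to0$ in (10) proves the lower bound.

The continuity estimate follows by applying (10) to the outputs of two inputs (3) with common $\mathbf U$, $\mathbf Q$ and $\mathbf Z$. ∎

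## Appendix B: Proof of Theorem 1

Both sides of the inequality are continuous in $d$, and $B$ and $C$ will not depend on the measures. We may therefore assume that $\mu_0$ and $\mu_1$ have the same finite support in $(0,\infty)$.

Put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$, $\nu_\theta=\mu_\theta^\sigma$ and $\kappa=\sigma^2(1-c)/2$. A dot denotes $\partial/\partial\theta$. Define
$$\Lambda(w)=\int\log(x-w)\,d(\mu_1-\mu_0)(x),\qquad \Gamma=-\Lambda'=g_{\mu_1}-g_{\mu_0}.$$
At infinity, $\Lambda=O(1/w)$ and $\Gamma=O(1/w^2)$.

*1) The map $w(z)$.* Let $\psi=1-c\sigma^2g_{\mu_\theta}$ and $\varphi(w)=w\psi(w)^2+2\kappa\psi(w)$. Equation (2) gives
$$b=\frac1{\psi(w)},\qquad \varphi(w(z))=z,\qquad u:=zb-\kappa=w\psi+\kappa,\qquad u^2=wz+\kappa^2.\tag{11}$$
If $w(z)$ were real for some $z\in\mathbb C^+$, then $b$ and $m$ would be real, which is impossible. Since $w\sim z$ at infinity, $w$ maps $\mathbb C^+$ conformally onto a domain $D\subset\mathbb C^+$. This argument applies to any compactly supported input spectrum.

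After clearing denominators, $\varphi(w)=z$ is a monic polynomial equation in $w$. Its coefficients are polynomial in $(\theta,z)$, and no atom of $\mu_\theta$ is a root. By continuity of roots and connectedness of half-discs, $w$ extends to a jointly continuous semialgebraic function on $[0,1]\times\overline{\mathbb C^+}$ that avoids the atoms.

For $z<0$ we have $b>1$ and $w\le-2\kappa b$. Thus $b$ stays bounded as $z\uparrow0$. At $z=0$ we get $w<0$, $u=-\kappa$ and $\varphi'=\psi^2+2u\psi'>0$. By the implicit function theorem, $w$ and $m$ are real analytic near $0$, uniformly in $\theta$. All the $\nu_\theta$ are therefore supported in one compact interval $J\subset(0,\infty)$. Since $\psi(w)\ne0$ for $z\neq0$, the function $m$ is also jointly continuous up to the real axis.

*2) The first derivative.* Differentiating $\varphi(w)=z$ gives $\dot w=2c\sigma^2u\,\Gamma(w)w'$. Differentiating the last equation of (2) gives $\dot w=2c\sigma^2u\,\dot m$. Hence
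$$\dot w=2c\sigma^2u\,\Gamma(w)\,w',\qquad \dot m=\Gamma(w)\,w'=-(\Lambda\circ w)'.\tag{12}$$
Integration from infinity shows that $\int\log(x-z)\,d\nu_\theta(x)$ has $\theta$-derivative $\Lambda(w(z))$. The distribution function $F_\theta$ of $\nu_\theta$ therefore satisfies $\dot F_\theta(x)=-\pi^{-1}\operatorname{Im}\Lambda(w(x))$.

Put
$$\xi_\theta(x)=-2c\operatorname{Re}m(x)+\frac{1-c}x=\frac1{\sigma^2}\Big(2-\frac{u+\bar u}x\Big).$$
The functional $\chi$ is quadratic, so integration by parts gives
$$\chi(\nu_{\theta'})-\chi(\nu_\theta)=-\frac12\int_J(\xi_\theta+\xi_{\theta'})(F_{\theta'}-F_\theta)\,dx.$$
Consequently,
$$\dot\chi=\frac1\pi\int_J\xi\,\operatorname{Im}\Lambda(w)\,dx.\tag{13}$$

*3) The second derivative.* Since $w$ is continuous and semialgebraic, it is absolutely continuous in $\theta$, with variation bounded uniformly in $x\in J$. The integrand of (13) is a smooth function of $(\theta,w)$ away from the atoms. By Fubini's theorem, $\dot\chi$ is absolutely continuous and can be differentiated under the integral for almost every $\theta$. Using (12),
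$$\frac\pi{2c}\ddot\chi=\int_{\mathbb R}\operatorname{Im}\Lambda\ d\operatorname{Re}\Lambda+\int_{\mathbb R}\operatorname{Im}\Big[u\Big(\frac{u+\bar u}x-2\Big)\Gamma^2w'\Big]dx.\tag{14}$$
Here $\Lambda$ and $\Gamma$ are evaluated at $w(x)$, and both integrands vanish outside $J$. By Green's theorem, the first term is $-\iint_D|\Gamma|^2dA$.

For the second term, we extend $\bar u$ into the domain by
$$v=\sqrt{\bar wz+\kappa^2}.$$
The principal branch is well defined, because $\bar wz\notin(-\infty,0]$ for $w,z\in\mathbb C^+$. By (11),
$$|v|^4-|u|^4=4\kappa^2\operatorname{Im}w\,\operatorname{Im}z>0.\tag{15}$$

Consider a real $x$ with $\operatorname{Im}w(x)>0$. Then $\operatorname{Im}b>0$, so $x\in J$. Both $\operatorname{Im}u=x\operatorname{Im}b$ and $\operatorname{Im}u^2=x\operatorname{Im}w$ are positive. Hence $\operatorname{Re}u>0$ and $v=\bar u$. Where $w(x)$ is real, $u$, $v$, $\Gamma$ and almost everywhere $w'$ are real.

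The second term of (14) is therefore $\operatorname{Im}\oint_{\partial D}\Theta\,dw$, where
$$\Theta=u\Big(\frac{u+v}z-2\Big)\Gamma^2,\qquad \frac{\partial\Theta}{\partial\bar w}=\frac{u}{2v}\,\Gamma^2.$$
In this derivative $z=\varphi(w)$ and $u$ are holomorphic functions of $w$.

The function $\Theta$ is bounded near $z=0$, because $u+v=O(|z|)$ there. It is $O(|w|^{-3})$ at infinity. The derivative $w'$ has only finitely many singularities on $\mathbb R$, all algebraic and integrable. Green's theorem therefore applies and yields
$$\ddot\chi=-\frac{2c}\pi\iint_D\Big(|\Gamma|^2-\operatorname{Re}\Big[\frac uv\,\Gamma^2\Big]\Big)dA.\tag{16}$$
By (15), the integrand is nonnegative.

*4) Strictness.* On the disc $|z-iN|\le N/2$ we have $|m|\le2/N$. Hence $w=z+O(1)$ there, uniformly over all input spectra. For a fixed large $N$, Rouché's theorem shows that $D$ contains the unit disc $B$ centred at $iN$, with preimage in the former disc.

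By (15), $1-|u/v|$ is bounded below on $B$ by a positive constant depending only on $c$ and $\sigma$. Thus $\ddot\chi\le-2C\iint_B|\Gamma|^2dA$. Integrating twice proves the theorem. ∎

## Appendix C: Proof of Theorem 2

*1) Achievability.* Let $(\mu,p)$ be feasible. The $x_i$ in (3) have the same mean as $\mu$, and $r^{-1}\sum_i f(x_i)\le\int f\,d\mu$ by convexity. The input (3) is thus feasible at every size. By Proposition 1, its rate tends to $\mathcal I(\mu)$.

*2) Converse.* Take feasible inputs whose rates tend to $\limsup R_{M,T}(\epsilon)$ along a subsequence. Let $\mu_T$ be the random spectrum of $\mathbf X_1$. Let $p_T$ be the expected average of the last $M-r$ diagonal entries of $\mathbf R$.

In any orthonormal basis, $\operatorname{tr}f(\mathbf R)\ge\sum_if(R_{ii})$. Choose a basis that diagonalizes the leading $r\times r$ block. Jensen's inequality then gives
$$\alpha\,\mathbb E\!\int x\,d\mu_T+(1-\alpha)p_T\le1,\qquad \alpha\,\mathbb E\!\int f\,d\mu_T+(1-\alpha)f(p_T)\le\epsilon.$$

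The first inequality implies tightness. Along a further subsequence, $\mu_T$ converges in law to a random $\mu$, and $p_T\to p$. By lower semicontinuity, $(\mathbb E\mu,p)$ is feasible for (4). By Lemma 1, the limiting rate is at most $\mathbb E\,\mathcal I(\mu)$.

Averages of independent copies of $\mu$ converge almost surely in $d$ to $\mathbb E\mu$. Concavity, continuity and the law of large numbers therefore give $\mathbb E\,\mathcal I(\mu)\le\mathcal I(\mathbb E\mu)$.

Together with achievability, this proves convergence and shows that $\mathbb E\mu$ attains the maximum. The feasible set is convex, so uniqueness follows from Theorem 1. ∎

## Appendix D: Proof of Theorem 3

*1) The measure $\nu_{s,t,\gamma}$.* The function $z(\zeta)$ maps $|\zeta|>1$ onto the complement of $[x_-,x_+]$, where $x_\pm=\gamma(1\pm s)^2/s$. Put
$$z_0=z(-1/t)<x_-,\qquad N_s=\frac{sz}\gamma,\qquad N_t=\frac{t(z-z_0)}\gamma.$$
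On the unit circle, $N_s=|\zeta+s|^2$ and $N_t=|\zeta+t|^2$. Taking real and imaginary parts of (5) there gives two identities between rational functions:
$$c\gamma\,[m(\zeta)-m(1/\zeta)]=\Big(\zeta-\frac1\zeta\Big)\Big[\frac{c-\beta}{N_s}+\frac{\beta(1+t^2)}{2N_t}+\frac{\beta(1-t^2)^2}{2N_t^2}\Big],\tag{17}$$
$$-c\,[m(\zeta)+m(1/\zeta)]=V'(z),\qquad V(x)=\lambda_1x-(1-c)\log x+\frac{\lambda_2}{x-z_0}.\tag{18}$$
Here $\lambda_1$ is a real constant and $\lambda_2=\beta\gamma(1-t^2)^3/(2t^3)$.

By (17), $\operatorname{Im}m>0$ on the upper unit semicircle. Also $m\sim-1/z$ at infinity. Hence $m$ is the transform of a probability measure $\nu$ on $[x_-,x_+]$. Expanding (5) at infinity and evaluating it at $\zeta=-1/t$ shows that the left sides of (6) are, in order, $z_0$, the mean of $\nu$, and $g_\nu(z_0)$. For $s=\sqrt c$, the measure $\nu$ is a dilation of ${\rm MP}$.

Let $U(x)=\int\log|x-y|\,d\nu(y)$. By (18), $2cU-V$ is constant on $[x_-,x_+]$. Elsewhere on $(\max\{0,z_0\},\infty)$ its derivative is $-c[m(\zeta)-m(1/\zeta)]$. By (17), this is positive to the left of the support and negative to the right.

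Let $\nu'$ be a compactly supported probability measure on this half-line, with finite $\chi$. Suppose it has the same mean as $\nu$ and the same transform at $z_0$. Then
$$\chi(\nu')-\chi(\nu)=\int(2cU-V)\,d(\nu'-\nu)+c\iint\log|x-y|\,d(\nu'-\nu)\,d(\nu'-\nu)\le0.\tag{19}$$
Equality holds only for $\nu'=\nu$, since the logarithmic kernel is strictly negative definite on signed measures of total mass zero.

*2) The value of $\chi(\nu)$.* Write $x=z(e^{i\phi})$ and $A_n=2c\int\cos n\phi\,d\nu$. If $-c\gamma m=\sum_{n\ge1}G_n\zeta^{-n}$ and $G_0=0$, then $A_n=G_{n+1}-G_{n-1}$. From (5),
$$A_1-(1-c)s=-(s+\beta k),\qquad A_n+(1-c)(-s)^n=-\frac{n\beta(1-t^2)^2}{2t^2}(-t)^n\quad(n\ge2).$$
We use the expansions
$$\log|x-x'|=\log\gamma-\sum_{n\ge1}\frac2n\cos n\phi\cos n\phi',\qquad \log x=\log\frac\gamma s-\sum_{n\ge1}\frac2n(-s)^n\cos n\phi.$$
They give
$$\chi(\nu)=\log\gamma-(1-c)\log s-\frac1{2c}\sum_{n\ge1}\frac{\big(A_n+(1-c)(-s)^n\big)^2-(1-c)^2s^{2n}}n.$$
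Summing the series and using $1-\beta=(1-c)/(1-s^2)$ yields $\chi(\nu)-\chi_0=\Psi$.

*3) Proof of (a).* The mean of $\mu_*$ is one. The function $w(z)$ of (2) preserves $\mathbb C^+$ and is real analytic on $(-\infty,z_0]$, so $w'>0$ there. By (6), $b(z_0)=1/\psi_\epsilon>0$ and $w(z_0)=-a$. Equation (2) then gives $g_{\mu_*}(-a)=\epsilon$, so $\mu_*$ is feasible. In the notation of (11), $\varphi'>0$ on $(-\infty,-a]$, and $\varphi'\to1$ at $-\infty$.

Let $\mu'$ be any feasible spectrum. We make three reductions.

- By the quantile averaging in (3) and continuity, we may assume that $\mu'$ is finitely supported to the right of $-a$.
- Excluding the trivial case $\mu'=\delta_0$, we dilate it to mean one. This does not increase the CRB or decrease the rate.
- We mix it with ${\rm MP}$ until its CRB equals $\epsilon$. By Theorem 1, this does not decrease the rate either.

Now let $\mu_\theta=(1-\theta)\mu_*+\theta\mu'$. Since $g_{\mu_\theta}(-a)=\epsilon$, we have $\varphi_\theta(-a)=z_0$, and $\psi_\theta\ge\psi_\epsilon>0$ on $(-\infty,-a]$. For small $\theta>0$, we still have $\varphi_\theta'>0$ on this half-line.

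The inverse of $\varphi_\theta$ thus continues $w_\theta$, and with it $m_\theta=(g_{\mu_\theta}/\psi_\theta)\circ w_\theta$, real analytically across $(-\infty,z_0]$. Hence $\mu_\theta^\sigma$ is supported to the right of $z_0$. Its transform at $z_0$ is $\epsilon/\psi_\epsilon$, and its mean is $1+\sigma^2$.

By (19), $\mathcal I(\mu_\theta)\le\mathcal I(\mu_*)$. Concavity then gives $\mathcal I(\mu')\le\mathcal I(\mu_*)$, and Step 2 gives (8).

*4) Solving (6).* Denote the right sides of (6) by $z_*$, $P$ and $m_*$. Let $m_{\rm G}$ be the transform of ${\rm MP}$ dilated to mean $P$. We claim that (6) has a unique solution, continuous in these data, whenever
$$y:=\frac{z_*}P<(1-\sqrt c)^2,\qquad \frac1{P-z_*}<m_*\le m_{\rm G}(z_*).\tag{20}$$

For fixed $s$, eliminating $\gamma$ from the first two equations leaves
$$E(t):=t+\frac1t-s-\frac1s+y\Big(\frac1s-\frac{\beta k}c\Big)=0.$$
We have $E(0+)=\infty$. At $t=1$ the last bracket lies in $(0,1/s]$, so $E(1)<0$. The derivative $E'=-(1-t^2)\big(t^{-2}+3y\beta/(2c)\big)$ changes sign at most once, from negative to positive. There is thus a unique root $t\in(0,1)$, and it depends continuously on $(s,y)$.

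As $s\to0$, both $x_\pm$ tend to $P$, so $g_\nu(z_*)\to1/(P-z_*)$. At $s=\sqrt c$ we have $g_\nu(z_*)=m_{\rm G}(z_*)$. A solution therefore exists by the intermediate value theorem.

The solution is unique by (19), since the support of $\nu$ determines $s$ and $\gamma$. Continuity follows from uniqueness, because $s$ stays away from zero locally in the data.

We next verify (20) near the base points listed in (b). At $\sigma=0$ and $\epsilon<\epsilon_{\rm CS}$, all the inequalities are strict.

For the remaining base points, put $\rho=1/(1+\sigma^2)$. With $s=\sqrt c$ and $\gamma=s/\rho$, equations (2) and (5) give
$$b=\frac{\zeta+\rho s}{\zeta+s},\qquad w=1+c+s\Big(\frac\zeta\rho+\frac\rho\zeta\Big),\qquad \frac mb=-\frac1{s(\zeta/\rho+s)}.\tag{21}$$
If $\rho>\tau$, then $t=\tau/\rho$ solves (6) with $\epsilon=\epsilon_{\rm CS}$. Thus $\Delta=m_{\rm G}(z_*)-m_*$ vanishes along $\epsilon=\epsilon_{\rm CS}$, and the other inequalities in (20) are strict there. Along the same line,
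$$\partial_\epsilon\Delta=-\big(b^2+2c\sigma^2u\,m_{\rm G}'\big)=-w'(z_*)<0.$$
Hence (20) holds in a relative neighbourhood of each base point.

*5) Deconvolution.* For parameters near a base point, define rational functions of $\zeta$ by
$$b=1+c\sigma^2m,\qquad w=b\big(zb-\sigma^2(1-c)\big),\qquad g=m/b.$$
At the base point, $w$ is an increasing affine function of $\zeta/\rho+\rho/\zeta$ that maps $|\zeta|=\rho$ into $(0,\infty)$. On this circle, $\operatorname{Im}g/\operatorname{Im}\zeta$ is bounded below by a positive constant. These statements follow from (17) when $\sigma=0$, and from (21) otherwise.

At the base point we also have $t<\rho$. When $\epsilon=\epsilon_{\rm CS}$, this is the hypothesis $\tau<\rho^2$. Fix $r_1\ne s$ with $\max\{t,\rho s\}<r_1<\rho$, and let $\Omega=\{|\zeta|\ge r_1\}\cup\{\infty\}$.

If $-s\in\Omega$, the singularity of $w$ there is removable, because (5) gives $zb=\sigma^2(1-c)$ at $\zeta=-s$. The function $(\zeta+s)b/\zeta$ is uniformly close to $(\zeta+\rho s)/\zeta$, so it has no zero in $\Omega$. Thus $w/\zeta$ and $\zeta g$ are holomorphic on $\Omega$, and they depend continuously on the parameters in the uniform norm.

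By Rouché's theorem and real symmetry, $dw/d\zeta$ has two simple real zeros near $\pm\rho$. Call the critical values $w_-$ and $w_+$, so that $0<w_-<w_+$. A second application of Rouché's theorem shows that these two double zeros are the only zeros of $(w-w_-)(w-w_+)$ in $\Omega$.

This product therefore has a single-valued square root $S\sim w$. Put
$$\omega=\frac{2w-w_--w_++2S}{w_+-w_-},\qquad\text{so that}\qquad w=\frac{w_++w_-}2+\frac{w_+-w_-}4\Big(\omega+\frac1\omega\Big).$$
At the base point $\omega=\zeta/\rho$. For nearby parameters, $\omega$ has a holomorphic inverse on a fixed neighbourhood of $\{|\omega|\ge1\}$, close to the inverse at the base point.

As a function of $\omega$, $g$ is real-symmetric and $C^1$-close to its base value on the unit circle. Hence $\operatorname{Im}g/\operatorname{Im}\omega$ stays positive there.

As a function of $w$, $g$ is therefore holomorphic off $[w_-,w_+]$ and has positive imaginary part on the upper side of the open interval. It behaves like $-1/w$ at infinity. So $g=g_{\mu_*}$ for a probability measure $\mu_*$ with a density on $[w_-,w_+]$.

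By construction, $g_\nu$ satisfies (2) for $\mu_*$ near infinity. The uniqueness in [12] gives $\mu_*^\sigma=\nu$. Taking $\mathcal G$ to be the union of the neighbourhoods obtained above proves (b). ∎

## Appendix E: Proof of Theorem 4

(a) The constraints are unitarily invariant, so we may diagonalize the channel. With $\mathbf D=\operatorname{diag}(\ell_i)$,
$$I(\mathbf X;\mathbf Y_{\rm c})=h(\mathbf X_1+\mathbf D^{-1/2}\mathbf Z)+T\sum_i\log\ell_i-rT\log(\pi e).$$
The left side is nondecreasing in each $\ell_i$, and the entropy on the right is nonincreasing. Raising $\log\ell_i$ by $\delta$ therefore raises the mutual information by an amount in $[0,T\delta]$. Changing the eigenvalues one at a time proves (a).

(b) By Theorem 3, $R(\epsilon)+\log\sigma^2\to-L(\epsilon)$ as $\sigma\to0$. Apply (a) with $\sigma^{-2}=\lambda\cdot{\rm snr}$, let $T\to\infty$, and then let ${\rm snr}\to\infty$. All limit points of $R_{M,T}(\epsilon)-\log{\rm snr}+L(\epsilon)$ lie between $\mathbb E\log\min\{\ell,\lambda\}$ and $\mathbb E\log\max\{\ell,\lambda\}$. Let $\lambda\to\infty$ in the lower bound and $\lambda\to0$ in the upper bound.

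(c) For an input of unit power, $rT\log(1+\sigma^{-2})-I(\mathbf X;\mathbf Y_{\rm c})$ is the divergence of $\mathbf Y$ from the i.i.d. $\mathcal{CN}(0,1+\sigma^2)$ law. By data processing, it is nonincreasing in $\sigma$. Hence $\log(1+\sigma^{-2})-R(\epsilon)$ is at most its limit as $\sigma\to0$, which is $L(\epsilon)$. ∎

## References

[1] Y. Xiong, F. Liu, Y. Cui, W. Yuan, T. X. Han, and G. Caire, "On the fundamental tradeoff of integrated sensing and communications under Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, 2023; arXiv:2204.06938.

[2] Z.-J. Wang et al., "On Pareto-optimal input distributions for integrated sensing and communications," arXiv:2611.27022, 2026.

[3] G. Yılmaz, F. Lampel, H. Joudeh, and G. Caire, "Joint communication and parameter estimation in MIMO channels," arXiv:2509.26365, 2025.

[4] A. Khan, "The CRB–rate region of MIMO integrated sensing and communication: Exact structure and second-order asymptotics in the coherence length," arXiv:2612.27528, 2026.

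[5] G. Yılmaz, H. Joudeh, and G. Caire, "Superposition signaling for integrated sensing and communication," arXiv:2612.21941, 2026.

[6] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, I," *Commun. Math. Phys.*, vol. 155, 1993.

[7] F. Benaych-Georges, "Rectangular random matrices, entropy, and Fisher's information," *J. Operator Theory*, vol. 62, 2009.

[8] F. Pourkamali, J. Barbier, and N. Macris, "Matrix inference in growing rank regimes," arXiv:2306.01412, 2023.

[9] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[10] P. Vallet, P. Loubaton, and X. Mestre, "Improved subspace estimation for multivariate observations of high dimension: The deterministic signals case," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] H. Bercovici and D. Voiculescu, "Superconvergence to the central limit and failure of the Cramér theorem for free random variables," *Probab. Theory Relat. Fields*, vol. 103, 1995.

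[12] R. B. Dozier and J. W. Silverstein, "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices," *J. Multivariate Anal.*, vol. 98, 2007.

[13] D. Féral, "The limiting spectral measure of the generalised inverse Gaussian random matrix model," *C. R. Math.*, vol. 342, 2006.

[14] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
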